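# A $\mathbf{\Sigma}^0_2$ objective that is positional exactly below the continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a game graph must be to reveal that an objective is not positional. We construct a prefix-independent $\mathbf{\Sigma}^0_2$ objective over five letters for which positional strategies suffice for the first player on every game graph with fewer than $2^{\aleph_0}$ vertices, although she needs infinite memory on a game graph with $2^{\aleph_0}$ vertices. Positionality over countable game graphs therefore does not imply positionality over arbitrary ones. As far as we know, no objective separating the two was known. Among objectives that have a countable alphabet and a neutral letter, the example is optimal in two ways: game graphs of size at most $2^{\aleph_0}$ decide the positionality of every Borel objective, and countable game graphs decide that of every $\mathbf{\Pi}^0_2$ objective. All results are proved in ZFC.

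## 1 Context and contribution

Fix a countable alphabet $C$. A *graph* is a directed graph whose edges $v\xrightarrow{c}v'$ carry letters of $C$ and in which each vertex has an outgoing edge. Its *size* is its number of vertices. In a *game graph*, each vertex belongs to Eve or to Adam, and the owner of the current vertex selects the next edge. Eve wins the resulting infinite play if its label lies in a given *objective* $W\subseteq C^\omega$.

A strategy for Eve maps each finite path ending in one of her vertices to an edge leaving that vertex. It is *positional* if this edge depends only on the vertex. We say that $W$ is *positional over* a game graph if a single positional strategy wins from all the vertices from which Eve can win, and that $W$ is *positional* if this holds for all game graphs.

An objective is *prefix-independent* if adding or removing a finite prefix does not affect membership. A letter $e$ is *neutral* for $W$ if, for all letters $c_i$ and all $n_i\in\mathbb N$,
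$$c_0c_1\ldots\in W\iff e^{n_0}c_0e^{n_1}c_1\ldots\in W.$$
We write $\mathfrak c=2^{\aleph_0}$.

The general theory of positionality concerns game graphs of every cardinality. Ohlmann [Ohl23] characterised the positional objectives, under a neutral-letter assumption, by the existence of a well-ordered monotone universal graph for each cardinal. Casares, Ohlmann and Vandenhove [COV24] built such graphs for a $\mathbf{\Pi}^0_3$-complete objective, and Sun [Sun26] used their result to obtain a positional $\mathbf{\Sigma}^0_4$-complete one. The game graphs that arise in verification, however, are countable.

Finite game graphs do not decide positionality, as mean-payoff objectives show (see [OS24]). They do decide it for $\omega$-regular objectives [CO24]. For Boolean combinations of $\mathbf{\Sigma}^0_2$ objectives, in games with neutral edges, it is enough to test game graphs of size at most $2^{\mathfrak c}$ [CO25, Theorem 7]. We know of no explicit bound for the higher Borel classes, and of no objective that requires an uncountable test. The closest phenomenon is stochastic: Ornstein [Orn69] showed that uniformly near-optimal stationary strategies for reachability exist on countable state spaces, but not on all uncountable ones.

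Is positionality over countable game graphs the same property as positionality? We show that it is not, and that the two differ already at the second Borel level.

**Theorem 1.** *There is a prefix-independent $\mathbf{\Sigma}^0_2$ objective $W$ over five letters, one of them neutral, such that:*

1. *$W$ is positional over every game graph in which Eve owns fewer than $\mathfrak c$ vertices;*
2. *there is a game graph of size $\mathfrak c$ in which Eve wins from every vertex, but from no vertex with a strategy that uses only finitely many edges out of each vertex. In particular, no finite-memory strategy wins.*

The next theorem shows that neither the cardinal nor the Borel level can be improved, and that Eve's infinite branching is essential.

**Theorem 2.** *Let $W$ be a Borel objective with a neutral letter.*

1. *If $W$ is positional over all game graphs of size at most $\mathfrak c$, then $W$ is positional.*
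2. *If $W\in\mathbf{\Pi}^0_2$ is positional over all countable game graphs, then $W$ is positional.*
3. *If $W$ is positional over all countable game graphs in which Eve's vertices have finite out-degree, then it is positional over all game graphs in which they do.*

Together, the two theorems give the exact size of the test graphs at every Borel level.

**Corollary 3.** *Let $\Gamma$ be $\mathbf{\Sigma}^0_\alpha$ or $\mathbf{\Pi}^0_\alpha$, where $1\le\alpha<\omega_1$. Let $\kappa$ be the least infinite cardinal such that, for objectives in $\Gamma$ with a neutral letter, positionality over game graphs of size at most $\kappa$ implies positionality. Then $\kappa=\aleph_0$ if $\Gamma$ is $\mathbf{\Sigma}^0_1$, $\mathbf{\Pi}^0_1$ or $\mathbf{\Pi}^0_2$, and $\kappa=\mathfrak c$ otherwise.*

For instance, game graphs of size at most $\aleph_1$ suffice for all Borel objectives with a neutral letter if and only if the continuum hypothesis holds.

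Our construction also shows that Ohlmann's characterisation fails when everything is restricted to countable graphs. A graph *satisfies* $W$ if all its infinite paths have labels in $W$. Morphisms and monotone graphs are recalled in Section 2.

**Corollary 4.** *There is a prefix-independent $\mathbf{\Sigma}^0_2$ objective $W$ with a neutral letter, positional over all countable game graphs, such that some countable graph satisfying $W$ has no morphism to any well-ordered monotone graph satisfying $W$.*

Section 2, our main contribution, proves Theorem 1 and Corollary 4. Since well-ordered universal graphs are unavailable, we use ordered graphs in which any fewer than $\mathfrak c$ failures of well-foundedness can be repaired simultaneously, although not all of them can. Section 3 proves Theorem 2.

We leave open whether the first item of Theorem 2 holds for objectives that are not Borel. We also do not know whether the prefix-independent Borel objectives that are positional over countable game graphs are closed under union.

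## 2 The objective $\mathsf{Descent}$

A *morphism* between graphs is a map on vertices that preserves labelled edges. A graph with a total order on its vertices is *monotone* if $u\ge v\xrightarrow{c}v'\ge u'$ implies $u\xrightarrow{c}u'$. A word is *readable from* $u$ if it labels a path starting in $u$.

Call a monotone graph *greedy* if, for each vertex and each letter $c$, the set of $c$-successors is empty or has a greatest element. The *greedy path* on a word always moves to the greatest successor. By monotonicity, it stays above every path with the same origin and label. Hence a finite or infinite word is readable from $u$ exactly when its greedy path from $u$ never gets stuck.

For a sequence of graphs $(U_p)_{p\ge1}$, let
$$\mathsf{Tail}\big((U_p)_p\big)=\{x\in C^\omega\mid\text{some suffix of $x$ labels an infinite path in some }U_p\}.$$
This objective is prefix-independent. If each $U_p$ is monotone and its $e$-edges are exactly the pairs $u\ge u'$, then $e$ is neutral.

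We first work over a countably infinite alphabet and reduce it to five letters at the end.

### Definition of the objective

Let $B=\{0,1\}^*$ be the set of *nodes* of the binary tree, and let $B_s$ be the set of nodes having $s$ as a prefix. We order $B$ like the dyadic rationals, by requiring $B_{s1}>s>B_{s0}$ for all $s$.

Each node $s$ gives two *states* $s^+$ and $s^-$. Let $Q$ consist of these states and one more state $\top$, and put $Q_s=\{t^+,t^-\mid t\in B_s\}$. We order $Q$ totally by making $\top$ greatest and requiring
$$Q_{s1}\;>\;s^+\;>\;s^-\;>\;Q_{s0}\qquad\text{for all }s\in B.$$

Let $p\ge1$. A node $s$ is *$p$-plain* if $p$ divides $|s|$, and *$p$-crossed* otherwise. Each state $q$ *accepts* a set of nodes $A_p(q)$. We set $A_p(\top)=\emptyset$ and

| | $A_p(s^+)$ | $A_p(s^-)$ |
|---|---|---|
| $s$ is $p$-plain | $\{s\}$ | $\{s\}$ |
| $s$ is $p$-crossed | $\{s\}\cup B_{s0}$ | $\{s\}\cup B_{s1}$ |

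The graph $M_p$ has vertex set $Q$ and alphabet $B\cup\{\#,e\}$, so each node is a single letter. Its edges are:

- $q\xrightarrow{s}q'$ whenever $s\in A_p(r)$ for some state $r$ with $q\ge r\ge q'$;
- $q\xrightarrow{e}q'$ whenever $q\ge q'$;
- $q\xrightarrow{\#}q'$ for all $q,q'$.

This graph is countable and monotone. It is greedy because a node $s$ can be accepted only by the finitely many states $t^\pm$ with $t$ a prefix of $s$. We define
$$\mathsf{Descent}=\mathsf{Tail}\big((M_p)_p\big).$$

A finite sequence of nodes $s_1,\dots,s_k$ labels a path in $M_p$ if and only if there are states $r_1\ge\dots\ge r_k$ with $s_i\in A_p(r_i)$ for all $i$. We call $r_1,\dots,r_k$ a *reading* of the sequence.

**Example 5.** Every non-increasing sequence of nodes has a reading, namely $r_i=s_i^+$. A crossed node $s$ allows more. An arbitrary sequence over $B_{s1}$ can be read at $s^-$ and followed by a non-increasing sequence over $B_{s0}$. Likewise, a non-increasing sequence over $B_{s1}$ can be followed by an arbitrary sequence over $B_{s0}$, read at $s^+$. The two options cannot be combined, as this would require moving up from $s^-$ to $s^+$. So a crossed node lets us forget the order on either half of its subtree, but not on both.

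### Positionality below the continuum

The usual way to make a strategy positional is to imitate it at an occurrence of least value [EJ91, Ohl23]. This needs only one minimum for each vertex of Eve, which is what the following lemma exploits. Its first claim is a standard argument; compare [OS24, Claim 3.4].

**Lemma 6.** *Let $(U_p)_{p\ge1}$ be countable greedy monotone graphs. Assume that for every $p$ and every family $\mathcal X$ of fewer than $\mathfrak c$ nonempty sets of vertices of $U_p$, there is a morphism $f$ from $U_p$ to some $U_{p'}$ such that $f(X)$ has a least element for each $X\in\mathcal X$.*

*Then $W=\mathsf{Tail}((U_p)_p)$ is in $\mathbf{\Sigma}^0_2$ and is positional over every game graph in which Eve owns fewer than $\mathfrak c$ vertices.*

*Proof.* By greediness, the set $L_{p,u}$ of infinite words readable from $u$ in $U_p$ is closed. Thus $W=\bigcup_{n,p,u}C^nL_{p,u}$ is in $\mathbf{\Sigma}^0_2$.

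Fix a game graph as in the statement. Let $R$ be the set of vertices from which some positional strategy wins. Well-order the positional strategies, and let $\sigma_R$ play at $v\in R$ like the first one that wins from $v$. By prefix-independence, a play from $R$ consistent with $\sigma_R$ stays in $R$, and the index of the first winning strategy never increases along it. This index stabilises, so $\sigma_R$ wins from all of $R$.

Suppose that a strategy $\tau$ wins from a vertex outside $R$. Let $T$ be the tree of finite paths from that vertex that are consistent with $\tau$ and avoid $R$. It may have leaves.

**Claim 7.** *There are $t_*\in T$, an index $p$ and a vertex $u$ of $U_p$ such that the label of every finite path of $T$ from $t_*$ is readable from $u$.*

*Proof.* Suppose not. Then $T$ has no leaves. We build a branch by treating each triple $(n,p,u)$ in turn. First extend the current path to length at least $n$. Then run the greedy path of $U_p$ from $u$ on its label, omitting the first $n$ letters. If the greedy path gets stuck, we are done with this triple. If it ends in $u'$, extend the current path by one whose label is not readable from $u'$.

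The resulting branch is consistent with $\tau$, yet its label lies in no $C^nL_{p,u}$. This is a contradiction. ◁

Let $T_*$ be the subtree rooted at $t_*$. Greedy paths from $u$ define an edge-preserving map $\phi\colon T_*\to U_p$. For each vertex $v$ of Eve at which some element of $T_*$ ends, put
$$X_v=\{\phi(t)\mid t\in T_*\text{ ends in }v\}.$$
Apply the hypothesis to these sets to obtain $f\colon U_p\to U_{p'}$, and let $\psi=f\circ\phi$. Among the elements of $T_*$ ending in $v$, choose one, $m_v$, with least $\psi$-value. Let $\sigma$ be a positional strategy that plays $\tau(m_v)$ at each such $v$ and agrees with $\sigma_R$ on $R$.

Consider a play $v_0\xrightarrow{c_0}v_1\xrightarrow{c_1}\cdots$ consistent with $\sigma$, where $v_0$ is the last vertex of $t_*$. If it meets $R$, it is winning.

Otherwise, define $t_i',t_i\in T_*$ ending in $v_i$ as follows. Start with $t_0'=t_*$. Let $t_i=m_{v_i}$ if Eve owns $v_i$, and $t_i=t_i'$ if Adam does. Let $t_{i+1}'$ be $t_i$ extended by the next edge of the play. Then
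$$\psi(t_i)\xrightarrow{c_i}\psi(t'_{i+1})\ge\psi(t_{i+1})\quad\text{for all }i.$$
By monotonicity, $c_0c_1\ldots$ labels a path of $U_{p'}$, so the play is again winning.

Hence $v_0\in R$, contrary to the definition of $T$. Therefore $R$ is Eve's whole winning region. ∎

The graphs $M_p$ meet the hypothesis of Lemma 6.

**Lemma 8.** *Let $p\ge1$ and let $\mathcal X$ be a family of fewer than $\mathfrak c$ nonempty subsets of $Q$. There is a non-decreasing morphism $f\colon M_p\to M_{2p}$ fixing $\top$ such that $f(X)$ has a least element for every $X\in\mathcal X$.*

*Proof.* Let $D$ be the set of odd multiples of $p$. Nodes whose length lies in $D$ are $p$-plain and $2p$-crossed. We define a morphism $f_z$ for every $z\in\{0,1\}^D$, and then choose $z$. Bits of nodes are numbered from $0$.

Call $s$ a *$z$-node* if $|s|\in D$ and $s(i)=z(i)$ for all $i\in D$ with $i<|s|$. For a $z$-node $s$, put
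$$b_s=1-z(|s|)\qquad\text{and}\qquad I_s=\{s^+,s^-\}\cup Q_{sb_s}.$$
Each $I_s$ is an interval of $Q$. These intervals are pairwise disjoint, since a $z$-node that properly extends $s$ does not extend $sb_s$.

Let $f_z$ send all of $I_s$ to $s^+$ if $b_s=0$, and to $s^-$ if $b_s=1$. Let it fix all other states. It contracts disjoint intervals, each to one of its own points, so it is non-decreasing.

Moreover, $A_p(r)\subseteq A_{2p}(f_z(r))$ for every state $r$. Outside the intervals, this holds because $p$-crossed nodes are $2p$-crossed. For $r\in I_s$, the node $s$ is $p$-plain and $2p$-crossed, so
$$A_p(r)\subseteq\{s\}\cup B_{sb_s}=A_{2p}(f_z(r)).$$
These two properties make $f_z$ a morphism from $M_p$ to $M_{2p}$.

If $X$ has a least element, so does $f_z(X)$. Now let $X\in\mathcal X$ have none. We construct $\beta_X\in\{0,1\}^\omega$ such that $X\cap Q_s$ is a nonempty initial segment of $X$ for every prefix $s$ of $\beta_X$. The root has this property. Given $s$ with the property, continue to $s0$ if $X$ meets $Q_{s0}$. Otherwise $X$ contains neither $s^-$ nor $s^+$, as one of them would be its least element. In that case $X\cap Q_s=X\cap Q_{s1}$, and we continue to $s1$.

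Since $D$ is infinite and $|\mathcal X|<\mathfrak c$, some $z\in\{0,1\}^D$ differs from the restriction to $D$ of every $\beta_X$. Fix such a $z$. Given $X\in\mathcal X$ without a least element, let $i\in D$ be least with $\beta_X(i)\ne z(i)$, and let $s$ be the prefix of $\beta_X$ of length $i$. Then $s$ is a $z$-node and $sb_s$ is a prefix of $\beta_X$. So $f_z$ is constant on the nonempty initial segment $X\cap Q_{sb_s}$ of $X$. This constant is the least element of $f_z(X)$. ∎

### Failure at the continuum

We now show that no $M_p$ can repair all failures of well-foundedness at once. Given a map $\rho$ from $B$ to the ordinals, call a sequence of nodes $s_1,\dots,s_k$ *$\rho$-descending* if $\rho(s_1)\ge\dots\ge\rho(s_k)$.

**Lemma 9.** *Let $\rho$ be a non-decreasing map from $(B,\le)$ to the ordinals. For every $p$, some finite $\rho$-descending sequence labels no path of $M_p$.*

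*Proof.* Fix $p$. Call a node $s$ *good* if every finite $\rho$-descending sequence over $B_s$ has a reading inside $Q_s$. Since $\top$ accepts no node, we must show that the root is not good.

**Claim 10.** *A good node has a good child. If it is $p$-plain, both its children are good.*

*Proof.* Let $s$ be good. Suppose that the child $sb$ is not good, as witnessed by a sequence $w_b$ over $B_{sb}$. Every reading of $w_b$ inside $Q_s$ uses a state of $Q_s\setminus Q_{sb}$ that accepts a node of $B_{sb}$. Such a state exists only if $s$ is $p$-crossed, which proves the second statement. That state is then $s^+$ if $b=0$, and $s^-$ if $b=1$.

Suppose that neither child is good. The concatenation $w_1w_0$ is $\rho$-descending, because $B_{s1}>B_{s0}$. A reading of it inside $Q_s$ must use $s^-$ and later $s^+$. This is impossible, as $s^-<s^+$. ◁

**Claim 11.** *If $s$ is good, then $\rho$ is not constant on $B_s$.*

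*Proof.* Otherwise the sequence of length seven alternating between the nodes $s0$ and $s1$ is $\rho$-descending. Inside $Q_s$, only the six states $s^\pm$, $(s0)^\pm$, $(s1)^\pm$ can accept one of these two nodes, and none accepts both. A reading would thus be a strictly decreasing sequence of seven among six states. ◁

Assume that the root $t_0$ is good. It is $p$-plain. By Claim 10, we can choose good $p$-plain nodes $t_1,t_2,\dots$ with $t_{i+1}\in B_{t_i0}$: move to the good node $t_i0$, then follow good children until the length is a multiple of $p$.

Each node $t_i1$ is also good. Let $\alpha_i$ be the least value of $\rho$ on $B_{t_i1}$. Since $B_{t_{i+1}1}<B_{t_i1}$, all values of $\rho$ on $B_{t_{i+1}1}$ are at most $\alpha_i$. By Claim 11 there are at least two such values, so $\alpha_{i+1}<\alpha_i$. This is an infinite decreasing sequence of ordinals, a contradiction. ∎

Let $\mathcal G$ be the game graph in which Adam owns the nodes $s\in B$ and Eve owns the nonempty sets $X\subseteq B$, with edges
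$$X\xrightarrow{e}s\ \text{ for }s\in X,\qquad s\xrightarrow{s'}X\ \text{ for }s'\le s\text{ and }s'\in X,\qquad s\xrightarrow{\#}X\ \text{ for all }s,X.$$
It has size $\mathfrak c$. Call a strategy *locally finite* if it uses only finitely many edges out of each vertex.

**Lemma 12.** *From every vertex of $\mathcal G$, the following hold.*

1. *Eve can ensure that the label of the play is readable from $\top$ in $M_1$.*
2. *Against any locally finite strategy, Adam can ensure that, for every $p$, the label contains infinitely many disjoint factors that begin with $\#$ and label no path of $M_p$.*

*In particular, Eve wins for $\mathsf{Descent}$, but not with a locally finite strategy.*

*Proof.* For the first item, Eve answers an edge labelled by a node $s'$ by moving to $s'$, and otherwise moves arbitrarily. In each factor without $\#$, the node letters are then non-increasing. They can be read as in Example 5.

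For the second item, fix a locally finite strategy. Let $h(X)\in X$ be the least of the finitely many nodes to which it may move from $X$. By transfinite recursion, define
$$X_\alpha=\{s\in B\mid s>h(X_\beta)\text{ for all }\beta<\alpha\},$$
stopping when this set is empty. The recursion does stop, because $h(X_\alpha)\in X_\alpha\setminus X_{\alpha+1}$.

Let $\rho(s)$ be the least $\alpha$ with $s\le h(X_\alpha)$. Then $\rho$ is non-decreasing, and $s\in X_\alpha$ for all $\alpha\le\rho(s)$.

Let $s_1,\dots,s_k$ be $\rho$-descending. From any of his vertices, Adam can force the factor $\#\,e\,s_1\,e\cdots s_k\,e$. He first moves by $\#$ to $X_{\rho(s_1)}$. From $X_{\rho(s_i)}$, Eve moves to a node $s\ge h(X_{\rho(s_i)})\ge s_i$. Adam then takes the edge labelled $s_i$ to $X_{\rho(s_{i+1})}$, or to $X_0=B$ if $i=k$. This edge exists because its target contains $s_i$.

Adam does this with the sequences given by Lemma 9, treating each $p$ infinitely often. The factor produced for $p$ labels no path of $M_p$, since such a path would yield a reading of $s_1,\dots,s_k$. ∎

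Lemmas 6, 8 and 12 show that $\mathsf{Descent}$ has all the properties in Theorem 1, apart from the size of its alphabet.

*Proof of Corollary 4.* Let $G$ have vertex set $B$, with edges $s\xrightarrow{s'}s'$ for $s'\le s$ and $s\xrightarrow{\#}s'$ for all $s,s'$. The map $s\mapsto s^+$ is a morphism to $M_1$, so $G$ satisfies $\mathsf{Descent}$.

Suppose that $\phi$ is a morphism from $G$ to a well-ordered monotone graph $U$ satisfying $\mathsf{Descent}$. In $\mathcal G$, let Eve move from $X$ to a fixed $h(X)\in X$ of least $\phi$-value. For an edge $s\xrightarrow{s'}X$, we have $\phi(s)\xrightarrow{s'}\phi(s')\ge\phi(h(X))$. For an edge $s\xrightarrow{\#}X$, we have $\phi(s)\xrightarrow{\#}\phi(h(X))$. With the letters $e$ deleted, each resulting play therefore labels a path of $U$. So this positional strategy wins, contradicting Lemma 12. ∎

### Five letters

*Proof of Theorem 1.* Enumerate $B$ as $\nu_0,\nu_1,\dots$, and use the alphabet $\{\uparrow,\downarrow,\ast,\#,e\}$. Order $\mathbb N\times Q$ lexicographically, with the first coordinate most significant. Consider the *basic edges*
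$$(i,q)\xrightarrow{\uparrow}(i+1,q),\qquad(i+1,q)\xrightarrow{\downarrow}(i,q),\qquad(i,q)\xrightarrow{\#}(0,\top),\qquad(i,q)\xrightarrow{e}(i,q),$$
together with $(i,q)\xrightarrow{\ast}(i,q')$ whenever $q\xrightarrow{\nu_i}q'$ in $M_p$. Let $U_p$ be the least monotone graph containing these edges, and let $W=\mathsf{Tail}((U_p)_p)$. This objective is prefix-independent, and $e$ is neutral for it.

The graph $U_p$ is greedy. For letters other than $\ast$, the greatest successor is given by the basic edge, and $(0,q)$ has no $\downarrow$-successor. For $\ast$, suppose first that $q$ has a $\nu_i$-successor in $M_p$, and let $q'$ be the greatest one. Then $(i,q')$ is the greatest $\ast$-successor of $(i,q)$. If $q$ has none and $i\ge1$, the greatest $\ast$-successor is $(i-1,q'')$, where $q''$ is the greatest $\nu_{i-1}$-successor of $\top$. If $q$ has none and $i=0$, there is no $\ast$-successor.

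Take fewer than $\mathfrak c$ nonempty subsets of $\mathbb N\times Q$. For each of them, take its section at its least first coordinate, and apply Lemma 8 to these sections to obtain $f$. The map $(i,q)\mapsto(i,f(q))$ is non-decreasing and preserves basic edges, so it is a morphism from $U_p$ to $U_{2p}$. The image of each given set has a least element. Lemma 6 now gives $W\in\mathbf{\Sigma}^0_2$ and the first item.

For the second item, encode the letter $\nu_i$ by $\uparrow^i\ast\downarrow^i$. Subdivide the edges of $\mathcal G$ accordingly, using fresh vertices of Adam. The size remains $\mathfrak c$.

From $(0,q)$, the greedy path on $\uparrow^i\ast\downarrow^i$ ends in $(0,q')$ if $q'$ is the greatest $\nu_i$-successor of $q$. It gets stuck if $q$ has no $\nu_i$-successor. So a word is readable from $\top$ in $M_p$ if and only if its encoding is readable from $(0,\top)$ in $U_p$.

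By Lemma 12(1) and prefix-independence, Eve wins from every vertex. Every greedy path is in $(0,\top)$ after reading $\#$, so the encodings of the factors in Lemma 12(2) label no path of $U_p$. Hence every locally finite strategy loses from every vertex. ∎

## 3 Optimality of the example

We prove Theorem 2. The empty objective is trivially positional, so let $W$ be a nonempty Borel objective. We first use small game graphs to order a countable graph that describes $W$. We then show that this order yields positional strategies in game graphs of any size.

Let $G$ be a graph with a set $I$ of *initial* vertices, and let $\le$ be a total order on its vertices. A *sliding path* with label $c_0c_1\ldots$ is a sequence
$$u_0'\ge u_0\xrightarrow{c_0}u_1'\ge u_1\xrightarrow{c_1}u_2'\ge\cdots\qquad\text{with }u_0'\in I,$$
where the arrows are edges of $G$. The order is *safe* if the labels of all sliding paths lie in $W$.

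### Safe orders from small game graphs

The game in the next proof is a variant of Ohlmann's subset game [Ohl23, Section 3.3]. The order is extracted as in Zermelo's proof of the well-ordering theorem, a device also used in [Sun26, Lemma 4.1].

**Lemma 13.** *Let $W$ have a neutral letter $e$. Let $G$ be a countable graph in which all infinite paths from $I$ have labels in $W$.*

1. *If $W$ is positional over all game graphs of size at most $\mathfrak c$, then $G$ has a safe well-order.*
2. *If $W$ is positional over all countable game graphs in which Eve's vertices have finite out-degree, then $G$ has a safe total order.*

*Proof.* Let $V$ be the vertex set of $G$. Let $\mathcal F$ consist of the nonempty subsets of $V$ in the first case, and of the nonempty finite subsets in the second. Form a game graph in which Adam owns $V$ and Eve owns $\mathcal F$. Its edges are $X\xrightarrow{e}u$ for $u\in X$, and $u\xrightarrow{c}X$ whenever $X$ contains a $c$-successor of $u$.

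From every $X$ that meets $I$, Eve wins by following a path of $G$ from $I$. By hypothesis, one positional strategy $X\mapsto h(X)\in X$ wins from all these sets.

Call a pair $(u',u)$ *realised* if some $X\in\mathcal F$ satisfies $u'\in X$ and $h(X)=u$. A total order is safe as soon as all its pairs $u'\ge u$ are realised. Indeed, a sliding path then gives a play $X_0\xrightarrow{e}u_0\xrightarrow{c_0}X_1\xrightarrow{e}u_1\cdots$ that is consistent with $h$ and in which $X_0$ meets $I$.

For $X\in\mathcal F$, enumerate $X$ by $v_\alpha=h(X\setminus\{v_\beta\mid\beta<\alpha\})$. This well-orders $X$ in such a way that all pairs $u'\ge u$ are realised. In the first case, take $X=V$. In the second, every finite subset of $V$ has an order with this property, and König's lemma gives one on $V$. ∎

### Positional strategies from safe orders

A *presentation* of $W$ consists of a countable graph $G$, a set $I$ of initial vertices and a Borel map $r\colon W\to V(G)^\omega$, such that:

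- all infinite paths from $I$ have labels in $W$;
- for each $x\in W$, the sequence $r(x)$ lists the vertices of a path from $I$ labelled by $x$.

**Lemma 14.** *Every nonempty Borel objective has a presentation.*

*Proof.* By the Lusin–Souslin theorems [Kec95, 13.7 and 15.2], there are a closed set $K\subseteq\mathbb N^\omega$ and a continuous bijection $g\colon K\to W$ whose inverse is Borel. Let $G$ be the tree of pairs $(g(y)_{<n},y_{<n})$, for $y\in K$ and $n\in\mathbb N$. Its root is initial, and each edge is labelled by the letter it adds to the first component. The graph of the function $g$ is closed, so all branches have labels in $W$. Put $r(x)_n=(x_{<n},g^{-1}(x)_{<n})$. ∎

We use Martin's theorem in the following form: a game played on a tree without leaves, over an arbitrary discrete set of moves, is determined if its winning set is Borel [Mar75; Kec95, 20.5]. The comparison game below, and the way its strategies are composed, come from the proofs of the periodicity theorems in descriptive set theory [Mos09, Chapter 6].

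**Lemma 15.** *Let $W$ be a Borel objective with a presentation $(G,I,r)$, and let $\le$ be a safe total order on $G$. Then $W$ is positional over every game graph in which Eve's vertices have finite out-degree. If $\le$ is a well-order, then $W$ is positional.*

*Proof.* Fix a game graph, and assume that $\le$ is a well-order or that Eve's vertices have finite out-degree. For each vertex from which Eve wins, fix a winning strategy. Let $T$ be the forest of finite paths that start at such a vertex and are consistent with the strategy fixed for it.

A *continuation* of $t\in T$ is an infinite sequence of edges $\pi$ such that all finite prefixes of $t\pi$ lie in $T$. The label $x$ of $t\pi$ is then in $W$, and we put $\mathrm{val}_t(\pi)=r(x)_{|t|}$. This vertex is initial when $|t|=0$. If $d\pi$ is a continuation of $t$ and the edge $d$ has label $c$, then
$$\mathrm{val}_t(d\pi)\xrightarrow{c}\mathrm{val}_{td}(\pi)\quad\text{in }G.\tag{1}$$

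For $t,t'\in T$, define a game $\Gamma(t,t')$. In each round, player I adds an edge to a continuation $\pi$ of $t$, and then player II adds an edge to a continuation $\pi'$ of $t'$. Player II wins if $\mathrm{val}_t(\pi)\le\mathrm{val}_{t'}(\pi')$.

The winning set is Borel, because labels depend continuously on plays, $r$ is Borel and $G$ is countable. So the game is determined. Write $t\preceq t'$ if player II wins it. Copying moves shows that $t\preceq t$.

**Claim 16.** *There is no cycle $t_0\not\preceq t_1\not\preceq\dots\not\preceq t_k=t_0$. If $\le$ is a well-order, there is no infinite sequence $t_0\not\preceq t_1\not\preceq\cdots$.*

*Proof.* Otherwise player I has a winning strategy in each $\Gamma(t_i,t_{i+1})$. Play all these games at once, taking indices modulo $k$ in the case of a cycle. In each round, first compute the moves of player I in all games. Then use his move in game $i+1$ as the reply of player II in game $i$. This produces continuations $\pi_i$ with $\mathrm{val}_{t_i}(\pi_i)>\mathrm{val}_{t_{i+1}}(\pi_{i+1})$ for all $i$, which is impossible in both cases. ◁

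**Claim 17.** *Let $v$ be a vertex of Eve such that the set $T_v$ of elements of $T$ ending in $v$ is nonempty. There is an edge $\sigma(v)$ out of $v$ such that, for every $t'\in T_v$, some $t\in T_v$ satisfies $t\preceq t'$ and $t\sigma(v)\in T$.*

*Proof.* Otherwise, for each edge $d$ out of $v$, there is $m_d\in T_v$ such that $t\not\preceq m_d$ whenever $t\in T_v$ and $td\in T$. Start from any $t_0\in T_v$ and put $t_{i+1}=m_{d_i}$, where $d_i$ is the edge with $t_id_i\in T$. Then $t_i\not\preceq t_{i+1}$ for all $i$. If $v$ has finite out-degree, this sequence contains a cycle. Under either assumption, Claim 16 is contradicted. ◁

Extend $\sigma$ arbitrarily to a positional strategy. Take a play consistent with $\sigma$ from a vertex $v_0$ where Eve wins. Let its edges be $d_0,d_1,\dots$ and their labels $c_0,c_1,\dots$

Let $t_0'$ be the empty path at $v_0$. Given $t_i'$, choose $t_i\in T$ with the same last vertex such that $t_i\preceq t_i'$ and $t_id_i\in T$. At Eve's vertices this is possible by Claim 17, and at Adam's we take $t_i=t_i'$. Put $t_{i+1}'=t_id_i$.

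A winning strategy of player II in $\Gamma(t_i,t_i')$ defines a map $F_i$ from continuations of $t_i$ to continuations of $t_i'$. The first $n$ edges of $F_i(\pi)$ depend only on the first $n$ edges of $\pi$. Hence there are continuations $\pi_i$ of $t_i$ satisfying
$$\pi_i=d_i\,F_{i+1}(\pi_{i+1})\qquad\text{for all }i.$$
Indeed, these equations determine the first $n+1$ edges of every $\pi_i$ from the first $n$ edges of $\pi_{i+1}$, so they can be solved by induction on $n$.

Put $u_i=\mathrm{val}_{t_i}(\pi_i)$ and $u_i'=\mathrm{val}_{t_i'}(F_i(\pi_i))$. Then $u_0'\in I$, and $u_i'\ge u_i$ by the choice of $F_i$. By (1), we also have $u_i\xrightarrow{c_i}u_{i+1}'$. Thus $c_0c_1\ldots$ labels a sliding path and belongs to $W$. ∎

Lemmas 13, 14 and 15 prove the first and third items of Theorem 2.

### Objectives in $\mathbf{\Pi}^0_2$

Let $W\in\mathbf{\Pi}^0_2$ have a neutral letter and be positional over all countable game graphs. The *residual* of $u\in C^*$ is $[u]=\{x\mid ux\in W\}$. For a residual $R$ and a letter $c$, write $R\cdot c=\{x\mid cx\in R\}$. Let $P$ be the set of finite words with nonempty residual, and let $\varepsilon$ be the empty word.

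We show that the residuals are well-ordered and that $W$ is given by a Büchi condition on them. This will provide a presentation with a safe well-order. The corresponding structure for finite deterministic Büchi automata was found in [BCRV24].

Since $W\in\mathbf{\Pi}^0_2$, there is a set $F\subseteq C^*$ such that $x\in W$ if and only if infinitely many prefixes of $x$ lie in $F$. Define a graph $G$ as follows. Its vertices are the pairs $(u,n)$ such that $uy\in F\cap P$ for some word $y$ with $1\le|y|\le n$. It has an edge $(u,n)\xrightarrow{c}(uc,n')$ between two vertices whenever $uc\in F$ or $n'<n$.

Let $V_u$ be the set of vertices with first component $u$, and let $I=V_\varepsilon$. For $u\in P$, the set $V_u$ contains $(u,n)$ for all large $n$. Every vertex has an outgoing edge, labelled by the first letter of its witness $y$. All infinite paths from $I$ have labels in $W$. So Lemma 13(2) gives a safe total order $\le$ on $G$.

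For $u,v\in P$, write $u\sqsubseteq v$ if every vertex of $V_u$ is at most some vertex of $V_v$. This is a total preorder. We write $\sqsubset$ for its strict part. If $u\sqsubset v$, then some vertex of $V_v$ lies above all of $V_u$.

**Lemma 18.** *Let $u_i,v_i\in P$ and $c_i\in C$ satisfy $v_0=\varepsilon$, $u_i\sqsubseteq v_i$ and $v_{i+1}=u_ic_i$ for all $i$. If $v_i\in F$ or $u_i\sqsubset v_i$ for infinitely many $i$, then $c_0c_1\ldots\in W$.*

*Proof.* We look for a sliding path $a_0'\ge a_0\xrightarrow{c_0}a_1'\ge a_1\cdots$ with $a_i'\in V_{v_i}$ and $a_i\in V_{u_i}$. For each link of this chain, whether an inequality or an edge, every choice of the right end is matched by some choice of the left end.

For infinitely many links, a single left end matches all right ends. These are the inequalities with $u_i\sqsubset v_i$ and the edges into $V_{v_i}$ with $v_i\in F$. Fix such left ends, and fill each remaining finite gap from right to left. Safety gives the conclusion. ∎

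**Lemma 19.** *If $u\sqsubseteq v$, then $[u]\subseteq[v]$. Moreover, the residuals are well-ordered by inclusion.*

*Proof.* Let $x\in[u]$. Apply Lemma 18 to the sequence that follows the prefixes of $v$, passes from $v$ to $u$, and then follows $x$. It gives $vx\in W$. Since $\sqsubseteq$ is total, the residuals form a chain.

Suppose that $[u_0]\supsetneq[u_1]\supsetneq\cdots$, and choose $x_i\in[u_i]\setminus[u_{i+1}]$. Take one vertex of Eve. For each $i$, attach to it a fresh incoming path labelled $u_i$ and a fresh outgoing infinite path labelled $x_i$. In this countable game graph, Eve wins from the start of each incoming path. A positional strategy selects one $x_i$ and loses from the start of the path labelled $u_{i+1}$. This is a contradiction. ∎

In particular, $[u]\subsetneq[v]$ implies $u\sqsubset v$ for $u,v\in P$.

Call $u\in P$ *minimal* if $u\sqsubseteq u'$ for all $u'$ with $[u']=[u]$. Consider a residual $R$ and a letter $c$ with $R\cdot c\neq\emptyset$. The pair $(R,c)$ is *unmarked* if both of the following hold, and *marked* otherwise:

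- some minimal word has residual $R$;
- for every minimal word $u$ with residual $R$, the word $uc$ is minimal and not in $F$.

**Lemma 20.**

1. *If $x\in W$, then $([x_{<i}],x_i)$ is marked for infinitely many $i$.*
2. *Let $R_0,R_1,\dots$ be nonempty residuals with $R_0\subseteq W$ and $R_{i+1}\subseteq R_i\cdot c_i$ for all $i$. Suppose that for infinitely many $i$, the latter inclusion is strict or $(R_i,c_i)$ is marked. Then $c_0c_1\ldots\in W$.*

*Proof.* For the first item, suppose that all pairs from position $n$ on are unmarked. Take a minimal word $u$ with $[u]=[x_{<n}]$. By induction, all words $ux_n\cdots x_k$ with $k\ge n$ are minimal and outside $F$. This contradicts $ux_nx_{n+1}\ldots\in W$.

For the second item, we build words as in Lemma 18, with $[u_i]=R_i$. Suppose that $v_i$ has been built, so that $[v_i]\supseteq R_i$. Some word with residual $R_i$ is $\sqsubseteq v_i$: we may take $v_i$ itself if $[v_i]=R_i$, and any such word otherwise. We can therefore choose $u_i\sqsubseteq v_i$ with residual $R_i$ as follows.

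- If no minimal word has residual $R_i$, choose $u_i\sqsubset v_i$.
- Otherwise choose $u_i$ minimal. If $(R_i,c_i)$ is marked, choose it so that $u_ic_i$ is in $F$ or is not minimal.

With these choices, $u_i\sqsubset v_i$ whenever $R_i\subsetneq[v_i]$ or $v_i$ is not minimal. Thus a strict inclusion at step $i$ gives $u_{i+1}\sqsubset v_{i+1}$. A marked pair at step $i$ gives $u_i\sqsubset v_i$, or $v_{i+1}\in F$, or $u_{i+1}\sqsubset v_{i+1}$. Lemma 18 applies. ∎

For $x\in W$, let $r(x)_i=([x_{<i}],n)$, where $n\ge0$ is least such that the pair at position $i+n$ of $x$ is marked. By Lemma 20(1), this defines a continuous map on $W$. Let $H$ be the union, over all $x\in W$, of the paths
$$r(x)_0\xrightarrow{x_0}r(x)_1\xrightarrow{x_1}\cdots,$$
with the vertices $r(x)_0$ initial. This graph is countable. Order it first by inclusion of residuals and then by the counter. By Lemma 19, this is a well-order.

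Along a sliding path of $H$, the counter strictly decreases at every step where the pair is unmarked and the subsequent descent keeps the residual. This cannot happen at all but finitely many steps. So Lemma 20(2) applies to every sliding path, and the order is safe.

Hence $H$ and $r$ form a presentation of $W$ with a safe well-order, and $W$ is positional by Lemma 15. This proves the second item and completes the proof of Theorem 2. ∎
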